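# On the Rebound of the Optimality Gap in Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for SVM stop when the maximal violation of the optimality condition, called the gap, falls below a tolerance $\epsilon$. Lin [8] proved that the gap tends to zero. However, it does not decrease monotonically, and we ask how large it can become again after it has reached $\epsilon$. For $l$ data, with the penalty parameter and the diameter of the data fixed, the usual convexity estimate allows a rebound of order $\sqrt{l\epsilon}$. We prove that for SMO with the maximal violating pair, the worst case has exactly the order $\ln(1+l^{1/4}\sqrt{\epsilon})$. No assumption on the conditioning of the kernel matrix is needed. In contrast, the second-order rule of LIBSVM attains $\sqrt{l\epsilon}$, and for small tolerances so does $SVM^{light}$ with any working set larger than two. Finally we show that the exponent $1/4$ is caused by variables which move back toward a bound that they have left. Without such moves, the exact exponent is $1/6$.

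**Keywords**

Support vector machines (SVM), sequential minimal optimization (SMO), stopping criteria, working set selection, worst-case analysis

## I. Introduction

Let $\phi_1,\dots,\phi_l$ be training data in the feature space of a kernel, with labels $y_i=\pm1$. An SVM is trained by solving

$$\min_\alpha\ f(\alpha)=\frac12\|w(\alpha)\|^2-\sum_{i=1}^l\alpha_i\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0,\tag{1}$$

where $w(\alpha)=\sum_i\alpha_iy_i\phi_i$. We fix $C$ and a number $D$ such that $\|\phi_i-\phi_j\|\le D$ for all $i,j$, and write $\Gamma\equiv CD^2$. Define

$$F_i(\alpha)\equiv-y_i\nabla f(\alpha)_i=y_i-\phi_i^Tw(\alpha).$$

Let $I_{up}(\alpha)$ contain the indices $i$ for which $y_i\alpha_i$ can be increased within the bounds, and $I_{low}(\alpha)$ those for which it can be decreased. The *gap* is

$$g(\alpha)\equiv\max(m(\alpha)-M(\alpha),0),\qquad m(\alpha)\equiv\max_{i\in I_{up}(\alpha)}F_i(\alpha),\quad M(\alpha)\equiv\min_{i\in I_{low}(\alpha)}F_i(\alpha).$$

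It vanishes exactly at optimal solutions, so $g(\alpha)\le\epsilon$ is the common stopping criterion.

A decomposition method repeatedly minimizes $f$ over a small working set of variables. In this paper, SMO means the method of [7], whose working set is a *maximal violating pair*: one index attaining $m(\alpha)$ and one attaining $M(\alpha)$. Keerthi and Gilbert [6] showed that it reaches every positive tolerance. Lin [8] proved that $g(\alpha^k)\to0$ for SMO and, under a condition on the kernel matrix, for $SVM^{light}$ [5]. Later work gave rates for the objective value (e.g. [10]) and related greedy pair selection to steepest descent in the 1-norm [11].

These results do not tell us how stable the stopping criterion is. Training often continues from a point with a small gap. For example, a user may tighten the tolerance, and LIBSVM [2] treats the first gap below $10\epsilon$ as a sign that the end is near. For gradient descent on a smooth convex function with the usual step sizes, the norm of the gradient never increases [1, Theorem 3]. The gap of SMO has no such property. We therefore study the *rebound*

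$$R(l,\epsilon)\equiv\sup g(\alpha^k).$$

The supremum is over all problems (1) with at most $l$ data, all feasible $\alpha^0$ with $g(\alpha^0)\le\epsilon$, all runs of SMO from $\alpha^0$, and all $k$. As far as we know, this quantity has not been considered before.

A first estimate comes from a standard inequality. For feasible $\alpha$ and $\alpha'$, the numbers $y_i(\alpha'_i-\alpha_i)$ sum to zero. They can be positive only on $I_{up}(\alpha)$ and negative only on $I_{low}(\alpha)$. Hence

$$f(\alpha)-f(\alpha')+\frac12\|w(\alpha')-w(\alpha)\|^2=\sum_iF_i(\alpha)y_i(\alpha_i'-\alpha_i)\le\frac12g(\alpha)\|\alpha'-\alpha\|_1.\tag{2}$$

Thus any descent method with $g(\alpha^0)\le\epsilon$ satisfies

$$f(\alpha^0)-f(\alpha^k)\le lC\epsilon/2\quad\text{and}\quad\|w(\alpha^k)-w(\alpha^0)\|\le\sqrt{lC\epsilon},\tag{3}$$

and each $F_i-F_j$ changes by at most $\sqrt{l\Gamma\epsilon}$. Estimates of this kind underlie accuracy certificates [9] and safe screening [4]. They give the best bound on the rebound that we could obtain from earlier work.

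In Section II we state the true order of $R(l,\epsilon)$, which is much smaller, and prove the upper bound. Section III constructs matching examples. In Section IV we show that two other popular working set selections do attain $\sqrt{l\Gamma\epsilon}$, and we examine the role of the bounds. Section V gives conclusions and limitations.

## II. Main Results on the Rebound

**Theorem II.1** *There are absolute constants $c_1,c_2>0$, and an $l_0$ depending only on $\Gamma$, such that for $l\ge l_0$ and $0<\epsilon\le\Gamma$,*

$$c_1\Gamma\ln\left(1+l^{1/4}\sqrt{\epsilon/\Gamma}\right)\le R(l,\epsilon)\le c_2\Gamma\ln\left(1+l^{1/4}\sqrt{\epsilon/\Gamma}\right).\tag{4}$$

*Moreover, for every fixed $\epsilon>0$,*

$$\lim_{l\to\infty}\frac{R(l,\epsilon)}{\ln l}=\frac\Gamma2.\tag{5}$$

Here we prove the upper bounds. Their proofs hold for any linear term in $f$, so they also cover support vector regression and one-class SVM. Dividing $\alpha$ by $C$, the data by $D$, and $f$ by $C\Gamma$ divides the gap by $\Gamma$. Hence we may assume $C=D=1$.

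Write $f_k,g_k,w^k$ for the values at $\alpha^k$. Iteration $k$ selects $i_k\in I_{up}$ and $i_k'\in I_{low}$, and takes a step of length $s_k\in(0,1]$. Thus

$$d_k\equiv w^{k+1}-w^k=s_k(\phi_{i_k}-\phi_{i'_k}).$$

The step does not pass the unconstrained minimum on its line, so $\|d_k\|^2\le s_kg_k$. Also $\|d_k\|\le s_k$. Therefore,

$$f_k-f_{k+1}=s_kg_k-\frac12\|d_k\|^2\ge s_k\chi(g_k),\qquad\chi(g)\equiv g-\frac12\min(g,1).\tag{6}$$

Note that $\chi$ is increasing and $\chi(g)\ge g/2$. In particular,

$$2(f_k-f_{k+1})\ge\max\left(g_k\|d_k\|,\ \|d_k\|^2\right).\tag{7}$$

**Lemma II.2** *If $C=D=1$ and $j\le K$, then $g_K^2\le g_j^2+6(f_j-f_K)$.*

*Proof:* In iteration $k$, only $i_k'$ can enter $I_{up}$ and only $i_k$ can enter $I_{low}$. So $F_i(\alpha^k)\le m(\alpha^k)$ for all $i\in I_{up}(\alpha^{k+1})$, and $F_i(\alpha^k)\ge M(\alpha^k)$ for all $i\in I_{low}(\alpha^{k+1})$. Hence $g_{k+1}\le g_k+\|d_k\|$. We square this, apply (7), and sum over $k$. ■

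We now fix an iteration $K$ and look backward from it. For $j<K$, let

$$S_j\equiv\sum_{k=j}^{K-1}s_k,\qquad h_j\equiv\frac{f_j-f_K}{S_j},$$

and let $S_K\equiv0$. If $S_0\ge1$, let $j^*$ be the largest index with $S_{j^*}\ge1$, and write $h\equiv h_{j^*}$.

**Lemma II.3** *Let $C=D=1$ and $g_0\le\epsilon$. If $S_0<1$, then $g_K^2\le\epsilon^2+6\epsilon$. Otherwise, $g_K^2\le h^2+14h$.*

*Proof:* If $S_0<1$, then (2) gives $f_0-f_K\le\epsilon$, and Lemma II.2 applies. Otherwise, (6) shows that some $k$ with $j^*\le k<K$ has $\chi(g_k)\le h$. Then $g_k\le h+\min(h,1/2)$, so $g_k^2\le h^2+2h$. As $S_{j^*}<2$, we also have $f_k-f_K\le2h$. We apply Lemma II.2 from $k$ to $K$. ■

It remains to bound $h$. We compare each average $h_j$ with the next one, an idea used for stochastic gradient descent by Shamir and Zhang [12]. Define the increasing function

$$\Psi(x)\equiv\begin{cases}x^2&\text{if }0<x\le1,\\ \exp(2x-2)&\text{if }x\ge1.\end{cases}$$

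**Theorem II.4** *For all $l$ and $\epsilon>0$,*

$$R(l,\epsilon)\le\Gamma\sqrt{H^2+14H},\qquad\text{where }H=\Psi^{-1}\big(2l\,\Psi(\epsilon/\Gamma)\big).$$

*Proof:* Let $C=D=1$. Since $H\ge\epsilon$, by Lemma II.3 it suffices to prove $h\le H$ when $S_0\ge1$.

We have $\|\alpha^K-\alpha^j\|_1\le2S_j$, so (2) gives $h_j\le g_j$. Then for $j<j^*$, (6) implies

$$S_jh_j\ge S_{j+1}h_{j+1}+s_j\chi(h_j).$$

That is,

$$h_{j+1}-h_j\le\frac{s_j}{2S_{j+1}}\min(h_j,1).$$

The function $\ln\Psi$ is concave with derivative $2/\min(x,1)$. Therefore,

$$\ln\Psi(h_{j+1})-\ln\Psi(h_j)\le\frac{s_j}{S_{j+1}}\le\ln\frac{S_j}{S_{j+1}}+\frac1{S_{j+1}}-\frac1{S_j},$$

where we used $s_j/S_j\le\ln(S_j/S_{j+1})$ and $s_j\le1$. Summing over $j<j^*$ gives $\Psi(h)\le3S_0\Psi(h_0)$.

Now $h_0\le\epsilon$, the function $\Psi(x)/x$ is increasing, and $S_0h_0\le l\epsilon/2$ by (3). Hence

$$\Psi(h)\le3S_0h_0\frac{\Psi(h_0)}{h_0}\le2l\,\Psi(\epsilon).$$

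■

If $\epsilon\le\Gamma$ and $x=\sqrt{2l}\,\epsilon/\Gamma$, then $H=x$ for $x\le1$ and $H=1+\ln x$ for $x\ge1$. This gives the upper bound in (4). For any $\epsilon$, we obtain

$$R(l,\epsilon)\le\max(\epsilon,\Gamma)+\Gamma\left(\frac12\ln(2l)+7\right),\tag{8}$$

which is the upper bound in (5). Since $g(0)\le2$, (8) with $\epsilon=2$ also bounds every gap of a run from the usual starting point $\alpha=0$.

## III. Examples Attaining the Bound

It is easier to construct examples without the equality constraint. Given a vector $u^0$ and vectors $v_1,\dots,v_n$ of norm at most one, consider

$$\min_{a\in[0,1]^n}\ \frac12\|u(a)\|^2,\qquad u(a)\equiv u^0+\sum_{i=1}^na_iv_i.\tag{9}$$

We call $r(v)\equiv-v^Tu(a)$ the *residual* of $v$. The *violation* of variable $i$ is $|r(v_i)|$ if either $r(v_i)>0$ and $a_i<1$, or $r(v_i)<0$ and $a_i>0$. Otherwise it is zero. Let $V(a)$ be the largest violation.

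The *greedy method* starts at $a=0$. As long as $V>0$, it minimizes over the first variable whose violation is $V$. Note that a selected variable moves from 0 to 1 if $r(v_i)\ge\|v_i\|^2$.

**Lemma III.1** *Let $\hat u\equiv u^0+\frac12\sum_iv_i$, and assume*

$$\|\hat u\|\le n/2\quad\text{and}\quad\Gamma\|\hat u\|\|u^0\|<2n.\tag{10}$$

*Then there is a problem (1) with $3n$ data, and a run of SMO on it, such that $g(\alpha^k)=\Gamma V(a^k)$ for all iterates $a^k$ of the greedy method.*

*Proof:* Represent variable $i$ by two consecutive points with label $+1$: the point $Dv_i/2$ with multiplier $Ca_i$, and the point $-Dv_i/2$ with multiplier $C(1-a_i)$. Add $n$ points with label $-1$ and multiplier $C$, all at $-D\hat u/n$. All points have norm at most $D/2$, and $\alpha$ is feasible. Moreover,

$$w=CDu(a),\qquad f=\frac12C^2D^2\|u(a)\|^2-2nC.$$

As $\|u(a^k)\|\le\|u^0\|$, (10) shows that the negative points have $F<1$. They belong only to $I_{up}$. The two points of variable $i$ have $F=1\pm\Gamma r(v_i)/2$. So the gap is zero if $V=0$, and otherwise

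$$m=1+\Gamma V/2,\qquad M=1-\Gamma V/2.$$

Each variable with violation $V$ has one point attaining $m$ and the other attaining $M$. Hence SMO, with ties broken by the smallest index, selects the two points of the greedy variable and solves the same sub-problem. ■

The next lemma is the main construction. Its idea is as follows. The method zigzags between two almost opposite vectors, so that (6) is nearly tight. The drift of the zigzag is absorbed by other variables, which we call *walls*. Later zigzags move the walls back toward zero. Thus $u$ changes little, and the inequality $h_j\le g_j$ is nearly tight as well.

**Lemma III.2** *For each integer $p\ge4$ there are $c>0$ and an integer $t_*$ with the following property. Let $T$ be a sufficiently large integer, let $0<\tau\le T^{-2}$, and put*

$$Z=\tau T^p,\qquad t_0=t_*+\lceil\ln(1+Z)\rceil,\qquad G=cZ/t_0^p.$$

*Then there is a problem (9) with $n=3T^{2p}$, $\|u^0\|^2+\|\hat u\|^2=O(n/T)$, $V(0)\le\tau$, and*

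$$\sup_kV(a^k)\ge\max\left((1-t_0^{-1/2})\ln(1+G),\ \sqrt{\frac G{2+2G}}\right).\tag{11}$$

*The required size of $T$ and the constant in $O(\cdot)$ depend only on $p$.*

*Proof:* All constants in $O(\cdot)$ below depend only on $p$, and $t_*$ is chosen large compared with them. Since $Z\le T^p$, we have $t_0\le T$ for large $T$. The run will consist of stages $t=T,T-1,\dots,t_0$, in this order.

*Parameters.* Let $G_T=\tau$ and

$$G_{t-1}=\left(1+\frac pt(1-t^{-1/2})\right)G_t,\qquad\rho_t=\ln(1+G_t),\qquad\kappa_t=\frac{G_t}{1+G_t}.$$

The ratio $G_{t-1}/G_t$ is at most $(t/(t-1))^p$, and its logarithm is $p/t-O(t^{-3/2})$. Hence, for some $c>0$,

$$cZt^{-p}\le G_t\le Zt^{-p}.\tag{12}$$

In particular $\rho_t\le\ln(1+Z)\le t$. As $\kappa_t=1-\exp(-\rho_t)\ge\rho_t/(1+\rho_t)$, we have

$$\kappa_t\le\rho_t\le2t\kappa_t,\qquad0<\rho_{t-1}-\rho_t\le\frac pt(1-t^{-1/2})\kappa_t.\tag{13}$$

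Next define

$$N_t=t^{2p}-(t-1)^{2p},\qquad J_t=\sqrt{(1-t^{-1/2}/2)\kappa_t},\qquad\nu_t=t^{p-1}J_t,$$

$$\sigma_t=\frac{(1-2/t)J_t^2}{\nu_t},\qquad\beta_t=\frac{\rho_{t-1}-\rho_t}{\nu_t},\qquad E=\Big(2T\sum_{t=t_0}^TN_t\rho_{t-1}\Big)^{1/2}.$$

Since $\kappa_s\le\kappa_t$ for $s\ge t$, (13) gives

$$\sum_{s\ge t}\beta_s+\max_{s\ge t}\sigma_s=O(\sqrt{\kappa_t}\,t^{1-p}).\tag{14}$$

We also have

$$\nu_t+2t^{2p}\beta_t\le N_t\sigma_t.\tag{15}$$

Indeed, after multiplication by $\nu_t/(2pt^{2p-1}\kappa_t)$, the left side is at most $1-t^{-1/2}+O(1/t)$, while the right side is $1-t^{-1/2}/2-O(1/t)$. Note that (15) implies $2\beta_t\le\sigma_t$.

*The problem.* Take orthonormal vectors $z$ and $\xi_t,\eta_t$, $t_0\le t\le T$. Let

$$u^0=Ez+\sum_t\nu_t\xi_t,\qquad b_t=\sum_{s\ge t}\beta_s\xi_s-\frac{\rho_{t-1}}Ez,$$

$$A_t=b_t+J_t\eta_t,\qquad B_t=b_t-J_t\eta_t-\sigma_t\xi_t+\frac{(1-1/t)J_t^2}Ez.$$

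The vectors $v_i$ are listed in the following order:

1. The *main* vectors: for $t=T,\dots,t_0$, the pair $A_t,B_t$ repeated $N_t$ times.
2. The *walls*: $\lceil N_t\sigma_t\rceil$ copies of $\xi_t$ for each $t$.
3. The *probe* $-\eta_{t_0}$.
4. Zero vectors, to make $n=3T^{2p}$.

The $z$-components of $A_t$ and $B_t$ lie in $[-\rho_{t-1}/E,0]$. So for all $a\in[0,1]^n$,

$$\zeta\equiv z^Tu/E\in[1-1/T,1],\qquad\text{and hence}\qquad\zeta(1-1/t)J_t^2\ge\sigma_t\nu_t.\tag{16}$$

Also $\rho_{t-1}^2/E^2\le\rho_{t-1}/(2TN_t)=O(\kappa_t/t)$. With (14), this gives

$$\|A_t\|^2,\ \|B_t\|^2\le J_t^2+O(\kappa_t/t)\le(1-t^{-1/2}/4)\kappa_t<1.\tag{17}$$

Write $\omega_t\equiv\xi_t^Tu$. By (15), $|\omega_t|\le2N_t\sigma_t+1$ for all $a$. By (12), $(N_t\sigma_t)^2=O(Zt^p)$ and $E^2=O(ZT^{p+1})$. The $\eta$-components of $u^0$ and $\hat u$ vanish, except for the contribution of the probe to $\hat u$. Thus

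$$\|u^0\|^2+\|\hat u\|^2=O(ZT^{p+1}+T)=O(n/T).$$

The residuals of the main vectors are given by

$$\begin{aligned}L_s&\equiv r(b_s)=\zeta\rho_{s-1}-\sum_{s'\ge s}\beta_{s'}\omega_{s'},\\ r(A_s)&=L_s-J_s\eta_s^Tu,\\ r(B_s)&=L_s+J_s\eta_s^Tu+\sigma_s\omega_s-\zeta(1-1/s)J_s^2.\end{aligned}\tag{18}$$

At $a=0$ we get $r(B_s)\le r(A_s)=\rho_T\le\tau$, and the other residuals are nonpositive. So $V(0)\le\tau$.

*The run.* We claim that the main variables move from 0 to 1 in the listed order, with only wall steps between them, up to and including the first $A_{t_0}$. Assume that this has been so until now, and that the next main vector belongs to stage $t$. Then the probe has residual zero. All $\eta_s^Tu$ are zero, except that $\eta_t^Tu=J_t$ if the next vector is $B_t$. For $s<t$, the walls have never been violating, so $\omega_s=\nu_s$.

A wall step changes only one $\omega_s$. It either makes $\omega_s$ zero, or moves one copy to a bound and keeps the sign of $\omega_s$. So only finitely many wall steps occur in a row. Consider the first iterate at which no wall is selected. There $V$ is either zero or the violation of a selected main variable.

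Let $\mu_s$ be $\omega_s$ without the contribution of the walls, so that $\mu_s\ge-N_s\sigma_s$. If all copies of $\xi_s$ are at 1, then $\omega_s\ge0$, and otherwise $-\omega_s\le V$. If all are at 0, then $\omega_s=\mu_s$, and otherwise $\omega_s\le V$. Therefore,

$$-V\le\omega_s\le\max(\mu_s,V).\tag{19}$$

At most $2s^{2p}$ main vectors involve $\xi_s$, so (15) gives $\mu_s\le0$ for the completed stages $s>t$. Since $2\beta_t\le\sigma_t$, we have $\mu_t\le\nu_t$ if $A_t$ is next, and $\mu_t\le\nu_t+\beta_t$ if $B_t$ is next.

For the future stages $s<t$, (16) and (18) give

$$r(B_s)\le r(A_s)=L_t-(1-\zeta)(\rho_{s-1}-\rho_{t-1})\le L_t.\tag{20}$$

For $s\ge t$, (13), (14), (16), and (19) give

$$L_s=\rho_s+O(\rho_t/t+Vt^{1-p}).$$

By (18)–(20), every main variable thus has violation $O(\rho_t+Vt^{1-p})$. As $t_*$ is large, it follows that $V=O(\rho_t)=O(tJ_t)$. Using $p\ge4$, we conclude that

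$$V\le\nu_t/t,\qquad L_s=\rho_s+O(\rho_t/t)\ \text{ for }s\ge t,\qquad L_t\ge(1-t^{-1/2}/4)\rho_t.\tag{21}$$

A main variable at 1 belongs to a stage $s\ge t$. Its residual is at least $L_s-J_s^2-\sigma_sV\ge-O(\rho_t/t)$, so its violation is less than $L_t$. For the variables of stage $t$ there are two cases:

- If $A_t$ is next, then $\omega_t\le\nu_t$ by (19) and (21). So (16) gives $r(B_t)\le L_t=r(A_t)$.
- If $B_t$ is next, then $r(A_t)<L_t$ and $r(B_t)\ge L_t+J_t^2/t-\sigma_tV\ge L_t$.

Together with (20), this shows that $V>0$ and that the next main variable is the selected one. By (17) and (21), its residual is at least its squared norm, so it moves to 1. The claim is proved.

When the first $A_{t_0}$ is selected, $V=L_{t_0}$. After this step, the probe has violation $J_{t_0}$. Now (11) follows from (12) and (21). ■

*Proof of Theorem II.1:* Only the lower bounds remain. Take $T=\lfloor(l/9)^{1/(2p)}\rfloor$ and $\tau=\min(\epsilon/\Gamma,T^{-2})$ in Lemma III.2. If $l$ is large in terms of $p$ and $\Gamma$, then (10) holds. So $R(l,\epsilon)/\Gamma$ is at least the right side of (11).

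For (4), let $p=4$ and $Y=\sqrt l\,\epsilon/\Gamma\le\sqrt l$. Up to absolute constant factors, $Z$ is at least $\min(Y,\sqrt Y)$, and $G$ is at least $\min(Z,\sqrt Z)$. Thus $G\ge c'\min(Y,Y^{1/4})$ for an absolute $c'>0$. We use the second term of (11) if $Y\le1$, and the first if $Y\ge1$. In both cases we get a constant multiple of $\ln(1+\sqrt Y)$.

For (5), fix $\epsilon$ and $p$, and let $l\to\infty$. Then eventually $Z=T^{p-2}$, while $t_0\to\infty$ and $t_0=O(\ln l)$. The first term of (11) is therefore $\left(\frac{p-2}{2p}-o(1)\right)\ln l$. As $p$ is arbitrary, (5) follows. ■

These examples use a nonzero starting point. For small $\epsilon$, they can also be reached from $\alpha=0$. Suppose that $\|u^0\|\le\min(1/2,1/\Gamma)$, which holds for fixed $T$ and small $\tau$. In Lemma III.1, place the $n$ negative points at the positions $-Dv_i/2$. Add a positive point at $0$ and a negative point at $-Du^0$.

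While $w=0$, any two unused points with opposite labels form a maximal violating pair. So SMO may first raise each of the $n$ coinciding pairs to $C$, and then the added pair, which gives $w=CDu^0$. From then on the negative points have $F\le-1/2$, and the added positive point has $F=1$. None of them is selected, so the run continues as before.

## IV. Extensions

We first consider the second-order rule [3] used in LIBSVM. It selects $i$ attaining $m(\alpha)$. Then, among $j\in I_{low}(\alpha)$ with $F_j<F_i$, it maximizes

$$(F_i-F_j)/\|\phi_i-\phi_j\|,\tag{22}$$

which we read as $+\infty$ if $\phi_i=\phi_j$. Let $R_{\rm sec}$ be the rebound for this rule.

**Theorem IV.1** *If $l\ge200$ and $0<\epsilon\le\min(\Gamma,1/2)$, then*

$$\frac15\sqrt{l\Gamma\epsilon}\le R_{\rm sec}(l,\epsilon)\le\sqrt{\epsilon^2+3l\Gamma\epsilon}.$$

*Proof:* For the upper bound, let $C=D=1$. The selected pair satisfies $2(f_k-f_{k+1})\ge s_k(F_i-F_j)\ge\|d_k\|^2$, and its ratio (22) is at least $g_k$. So (7) and Lemma II.2 still hold. We combine this lemma with (3).

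For the lower bound, let $N=\lfloor l/3\rfloor-1$, $\nu=\sqrt{2NC\epsilon}$, and $\psi=(-D/2,D/2)$. Take the following points in the plane:

1. $N+1$ positive points at the origin, with multiplier 0.
2. $N$ positive points at $(\epsilon/\nu,0)$, with multiplier $C$.
3. One positive point at $\psi$, with multiplier $C$.
4. $N+1$ negative points at $(C\psi-(\nu/2,\nu))/(C(N+1))$, with multiplier $C$.

As $N\ge65$ and $\epsilon\le\Gamma$, all points other than $\psi$ have norm at most $D/4$. So the diameter is at most $D$. Initially $w=(\nu,\nu)$.

If $w=(x,\nu)$ with $\nu/2\le x\le\nu$, the values of $F$ in the first three groups are

$$1,\qquad1-\epsilon x/\nu,\qquad1-D(\nu-x)/2.$$

In the fourth group, $F\le-1+3\epsilon<1$. Hence the initial gap is $\epsilon$, and $i$ is always in the first group. The ratio (22) is $x$ for the second group and only $(\nu-x)/\sqrt2$ for $\psi$. So the second group is chosen as long as it has a nonzero multiplier.

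The unconstrained step length is $x\nu/\epsilon\ge C$. Thus each step has length $C$ and decreases $x$ by $\nu/(2N)$. After $N$ steps, the gap is at least $D\nu/4\ge\sqrt{l\Gamma\epsilon}/5$. ■

Next we consider $SVM^{light}$ with an even working set size $q$, in the form given in [8]. It selects the $q/2$ indices of $I_{up}$ with the largest $F_i$, and $q/2$ further indices of $I_{low}$ with the smallest $F_i$. Let $R_q$ be its rebound.

**Theorem IV.2** *We have $R_q(l,\epsilon)\le\epsilon+2\sqrt{l\Gamma\epsilon}$. If $q\ge4$, $l\ge6q$, and $\epsilon$ is small enough in terms of $l$ and $\Gamma$, then*

$$R_q(l,\epsilon)\ge\frac1{40}\sqrt{l\Gamma\epsilon}.$$

*Proof:* The upper bound is a quantitative form of the argument in [8, Theorem II.1]. Let $i\in I_{up}(\alpha^K)$ and $j\in I_{low}(\alpha^K)$. If both memberships hold at $\alpha^0$, then $F_i-F_j\le\epsilon$ there.

Otherwise, let $k<K$ be the last iteration at which one fails, say $i\notin I_{up}(\alpha^k)$. Then $i$ was selected from $I_{low}(\alpha^k)$. If $j$ was not selected, then $F_i\le F_j$ at $\alpha^k$. If it was, the optimality condition of the sub-problem gives $F_i\le F_j$ at $\alpha^{k+1}$. In all cases, (3) shows that $F_i-F_j$ increases afterwards by at most $2\sqrt{l\Gamma\epsilon}$.

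For the lower bound, let $d=q/2-1$. Choose the largest $N\le l/3-3$ of the form $N=(k_0+1)d-1$. Then $N\ge l/6$ and $k_0\ge1$. Put $\tau=\epsilon/\Gamma$ and $\nu=\sqrt{N\tau}$. With orthonormal $z_1,\dots,z_4$, consider (9) with

$$u^0=\nu\left(z_1+z_2+\frac78z_4\right)-2\tau z_3.$$

Its vectors are $N$ copies of $v=-\nu z_1/(2N)$, the two vectors $P^\pm=\nu(z_1-z_2)\pm z_3/2$ with variables $a^\pm$, and the probe $(z_2-z_4)/2$.

For small $\tau$, (10) holds and we use the data of Lemma III.1. Suppose the working set consists of the points of $q/2$ variables. Minimizing (9) over these variables gives $F\le1$ on $I_{up}$ and $F\ge1$ on $I_{low}$ within the working set. So it solves the SVM sub-problem.

Initially $r(v)=\tau/2$, $r(P^\pm)=\pm\tau$, and the probe has residual $-\nu/16$. Thus the gap is $\epsilon$. When $N'$ copies of $v$ are at 1 and the others are at 0,

$$r(P^+)+r(P^-)=N'\tau-4\nu^2(a^++a^-).\tag{23}$$

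In the following, $O(\cdot)$ may depend on $N$. As long as $a^\pm=O(\tau)$, we have $\tau/4\le r(v)\le\tau/2+O(\tau^2)$, and the probe has a negative residual.

By induction, each of the first $k_0$ iterations selects one of $P^\pm$ and $d$ unused copies of $v$. The copies move to 1. The variable of the selected $P^\pm$ increases by $O(\tau)$, and its residual becomes zero. By (23), after $k$ such iterations the other one has residual $kd\tau-O(\tau^2)>r(v)$, which continues the induction.

After these iterations, only $d-1$ copies of $v$ are unused. So only $d$ variables are violating. The last two places in the working set go to the points of the $P^\pm$ with residual zero. Both $a^+$ and $a^-$ are now optimized, and the solution of the sub-problem has

$$N'=N,\qquad a^++a^-=1/4,\qquad a^+-a^-=4\tau.$$

Then $z_2^Tu=3\nu/4$, and the probe has violation $\nu/16$. The gap is at least $\sqrt{N\Gamma\epsilon}/16\ge\sqrt{l\Gamma\epsilon}/40$. ■

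Finally we return to SMO, and show that the walls in Lemma III.2 cannot be avoided. Say that a run has *no returns* if no variable ever moves toward a bound at which it has been since $\alpha^0$. Equivalently,

$$i_k\in I_{up}(\alpha^j)\quad\text{and}\quad i_k'\in I_{low}(\alpha^j)\qquad\text{for all }j\le k.\tag{24}$$

For example, this holds if only free variables are modified and they remain free. Let $R_0$ be the rebound over finite runs with no returns.

**Theorem IV.3** *We have $R_0(l,\epsilon)\le\Gamma\sqrt{H^2+14H}$ with $H=13(l+4)^{1/3}\epsilon/\Gamma$. If $l$ is large and $\epsilon$ is small enough in terms of $l$ and $\Gamma$, then $R_0(l,\epsilon)$ is within absolute constant factors of $l^{1/6}\sqrt{\Gamma\epsilon}$.*

*Proof:* For the upper bound, let $C=D=1$. By Lemma II.3, it suffices to show $h\le H$ when $S_0\ge1$.

We may assume $S_0\le l+2$. Otherwise, the steps $j$ with $1\le S_j\le l+2$ have total length greater than $l$. By (3) and (6), $\sum_js_jg_j\le l\epsilon$. So one of these steps has $g_j\le\epsilon$, and we discard the iterations before it.

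From (24), $F_{i_k}(\alpha^j)-F_{i'_k}(\alpha^j)\le g_j$ for $j\le k$. This means

$$d_k^T(w^k-w^j)\le s_k(g_j-g_k).\tag{25}$$

We combine these inequalities with increasing weights, following the technique of Zamani and Glineur for subgradient methods [13, Lemma 2.1]; see also [14]. Let

$$\lambda_j=(S_{j+1}+2)^{-1/3},\qquad\Delta_j=\lambda_j-\lambda_{j-1},\qquad U_j=\sum_{k=j}^{K-1}\lambda_ks_k,$$

with the convention $\lambda_{-1}=0$. Then $\sum_{j<k}\lambda_jd_j=\sum_{j\le k}\Delta_j(w^k-w^j)$. Using (25) and $\|d_k\|^2\le s_kg_k$, we get

$$0\le\Big\|\sum_{k<K}\lambda_kd_k\Big\|^2\le\sum_{j<K}g_j(2\Delta_jU_j-\lambda_j^2s_j).\tag{26}$$

By the mean value theorem, $\Delta_j\le s_j\lambda_j^4/3$ for $j\ge1$, and $\Delta_0\le s_0\lambda_0^4/3+(S_0+2)^{-1/3}$. Since every $s_k\le1$,

$$U_j\le\int_0^{S_j}(x+1)^{-1/3}dx\le\frac32(\lambda_j^{-2}-1).$$

So (26) gives

$$\sum_{j<K}\lambda_j^4s_jg_j\le3g_0(S_0+2)^{1/3}.$$

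For $j\ge j^*$ we have $\lambda_j^4\ge3^{-4/3}$. Hence $h\le\sum_{j\ge j^*}s_jg_j\le3^{7/3}\epsilon(l+4)^{1/3}\le H$.

For the lower bound, we now let

$$\beta_t=\frac23t^{-7/6},\qquad\sigma_t=t^{-1/6}-t^{-2/3},\qquad\pi_t=\sum_{s=t+1}^\infty\beta_s^2,\qquad L_t=\sum_{s=t+1}^\infty(\sigma_s\beta_s-\pi_s).$$

Comparing the sums with integrals gives $\pi_t=t^{-4/3}/3+O(t^{-7/3})$, and then

$$L_t=t^{-1/3}-\frac45t^{-5/6}+O(t^{-4/3}),\qquad\sigma_t^2+\pi_t=t^{-1/3}-2t^{-5/6}+O(t^{-4/3}).$$

So there is an absolute $t_1\ge2$ such that $L_{t-1}>L_t\ge\sigma_t^2+\pi_t$ for $t\ge t_1$. Let $T=\lfloor l/3\rfloor$ and $\theta^2=\epsilon/(\Gamma L_T)$. With orthonormal $z$ and $\xi_t$, consider (9) with

$$u^0=\frac{\theta L_T}{\sqrt{\pi_T}}z,\qquad v_t=\theta\Big(\sigma_t\xi_t-\sum_{s=t+1}^T\beta_s\xi_s-\sqrt{\pi_T}\,z\Big).$$

The vectors are listed in the order $t=T,\dots,t_1$, followed by the probe $-\xi_{t_1}$. For small $\epsilon$, Lemma III.1 applies.

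Initially every $v_t$ has residual $\theta^2L_T=\epsilon/\Gamma$. Moreover,

$$\|v_t\|^2\le\theta^2L_t,\qquad v_s^Tv_t=-\theta^2(L_{s-1}-L_s)<0\ \text{ for }s>t.$$

Suppose that the variables $T,\dots,t+1$ have moved to 1 in turn. Their residuals are nonnegative, and all remaining $v_s$ have residual $\theta^2L_t$. So variable $t$ is selected and moves to 1. The run therefore has no returns. After the step on $v_{t_1}$, the probe has violation $\theta\sigma_{t_1}$, which is of order $l^{1/6}\sqrt{\epsilon/\Gamma}$. ■

## V. Conclusions and Discussions

We have determined how far the gap can rise after the stopping criterion has been met. For fixed $\Gamma$, the rebound of SMO tends to zero as $l\to\infty$ if and only if $\epsilon=o(l^{-1/2})$. For the second-order rule, the corresponding condition is $\epsilon=o(l^{-1})$. At a fixed small tolerance, the two rebounds grow like $\ln l$ and $\sqrt l$, respectively.

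The difference comes from (6). With the maximal violating pair, the objective decreases by at least half of the gap per unit of step length. The other rules can take long steps along which the objective decreases much more slowly. Such steps may be useful for fast convergence, so our results compare the stability of the stopping criterion and not the speed of the methods.

The results concern the worst case, with exact sub-problem solutions and no shrinking. The examples use the linear kernel and ties in the selection, and the threshold $l_0$ given by our proof is very large. The orders in Theorems IV.2 and IV.3 are shown to be exact only for small $\epsilon$. In particular, we do not know whether the rebound of $SVM^{light}$ is logarithmic in $l$ when $q$ and $\epsilon$ are fixed. We also leave open the same question for the multi-class method analyzed in [8].
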